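# When Does the Biting Lemma Bite? Regularized Prices in the Stochastic Gale Model

Claude

*Autonomous unpublished manuscript*

Evstigneev and Flåm construct $L_1$ Lagrange multipliers in the stochastic Gale model by applying the biting lemma to the multipliers of regularized problems. We ask whether the lemma removes any mass. For their regularization it never does. For smooth penalty and barrier terms $\epsilon\theta(\cdot/\epsilon)$, we prove that no mass is removed in any model with bounded technologies if and only if $\theta$ has a barrier at a finite positive level and $u\theta'(u)\to0$ as $u\to-\infty$. The multipliers then converge in norm. Every other function in the class, including the quadratic penalty and the logarithmic barrier, loses mass in some two-stage linear program with a unique multiplier.

*Keywords:* stochastic Lagrange multipliers, biting lemma, uniform integrability, penalty and barrier methods, Gale's economic model

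*2020 Mathematics Subject Classification:* 90C15, 90C25, 90C46, 46E30

## 1. Introduction

This paper deals with the approximation of Lagrange multipliers in concave stochastic programs whose constraints hold almost surely. The main example is the stochastic Gale model, where the multipliers are prices. The constraints are posed in $L_\infty$, while the prices are required to belong to $L_1$.

Integrable multipliers are usually obtained by discarding the singular part of a multiplier in $(L_\infty)^*$; see Rockafellar and Wets [15] and, for recent developments, [7], [12]. Evstigneev and Flåm [5] took another route, also followed by Evstigneev and Taksar [6]. They bound outputs from below by a floor of order $\epsilon$ and show that the multipliers of the resulting problems are bounded in $L_1$. The biting lemma then cuts off the parts of these multipliers that concentrate on small events, and what remains has a weak limit point.

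We ask whether there is ever anything to cut off, and how this depends on the regularization. When the lemma removes mass, the approximate prices overvalue a sure unit of the commodities by an amount that does not vanish with $\epsilon$.

For the regularization of [5], nothing is ever removed (Theorem 2.2). We then consider smooth penalty terms $\epsilon\theta(\cdot/\epsilon)$ in models with bounded technologies. Here the biting lemma always yields prices, but it is usually indispensable. It is superfluous in all such models precisely when $\theta$ is a barrier placed at a positive distance beyond the constraint and $u\theta'(u)\to0$ at $-\infty$. In that case the whole family of approximate prices converges in the $L_1$ norm (Theorem 2.4). For other shifted barriers we find the sharp bound on the mass removed (Theorem 2.5). The convergence argument extends to general concave programs with a Slater point (Theorem 2.6).

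For finitely many constraints, dual penalty paths were studied by Auslender, Cominetti and Haddou [2], whose framework we follow, and by Alvarez, Carrasco and Champion [1]. Gilbert, Gonzaga and Karas [9] exhibited oscillating central paths, and shifted barriers are due to Polyak [13]. Concentration cannot occur in that setting. For almost sure constraints, Geiersbach and Hintermüller [8] prove consistency of the quadratic penalty with optimality conditions that allow singular multipliers. In optimal control, Malisani [11] obtains $L_1$ convergence of subsequences of barrier multipliers under a rank condition that keeps them bounded in $L_\infty$. Our convergence results need no rank condition and no multiplier better than $L_1$. The idea of deriving strong convergence from strict convexity comes from Visintin [16] and Borwein and Lewis [3]. In [3] the integrands grow superlinearly; here, by contrast, the conjugate of $\theta$ has to grow linearly.

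Section 2 states the results. Section 3 proves the positive assertions, and Section 4 constructs the counterexamples.

## 2. The problem and the results

We use the model of [5]. Fix a probability space $(\Omega,\mathcal F,P)$ with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$. Let $\mathcal X_t$ be the cone of nonnegative, essentially bounded, $\mathcal F_t$-measurable random vectors in $R^d$. The data are a vector $y_0\in\mathcal X_0$, convex sets $Z_t\subseteq\mathcal X_{t-1}\times\mathcal X_t$ and concave functionals $F_t:Z_t\to R$, $t=1,\dots,T$. A *program* is an element $z=\{(x_{t-1},y_t)\}$ of $Z=Z_1\times\dots\times Z_T$. It is *feasible* if $x_t\le y_t$ a.s. for $t=0,\dots,T-1$.

(**P**) Maximize $F(z)=\sum_tF_t(x_{t-1},y_t)$ over feasible programs.

The value $v=\sup(\mathbf P)$ is assumed finite. Put $e=(1,\dots,1)$ and $|a|=\sum_i|a^i|$. The following conditions are in force.

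(A.1) $(0,0)\in Z_t$.

(A.2) $\chi_\Gamma\zeta'+(1-\chi_\Gamma)\zeta\in Z_t$ whenever $\zeta,\zeta'\in Z_t$ and $\Gamma\in\mathcal F_{t-1}$.

(A.3) For some program $\mathring z$ and some constant $\delta>0$, we have $\mathring y_t\ge\mathring x_t+\delta e$ for $t=0,\dots,T-1$, where $\mathring y_0=y_0$.

(A.4) For $\zeta,\zeta'\in Z_t$, we have $F_t(\chi_\Gamma\zeta'+(1-\chi_\Gamma)\zeta)\to F_t(\zeta)$ as $P(\Gamma)\to0$, $\Gamma\in\mathcal F_{t-1}$.

The model is called *bounded* if the sets $Z_t$ are norm-bounded.

Let $(S,\mu)$ be the disjoint union of the spaces $(\Omega,\mathcal F_t,P)$, one for each date $t<T$ and each commodity $i\le d$. From now on $L_1$, $L_\infty$ and $\int$ refer to $(S,\mu)$. Feasibility reads $g(z)\le0$, where $g(z)=(x_t-y_t)_{t<T}\in L_\infty$. We write $\|\cdot\|$ for the norm of $(L_\infty)^*\supseteq L_1$. By [17], each $\pi\ge0$ in $(L_\infty)^*$ is uniquely a sum $\pi^a+\pi^s$, where $0\le\pi^a\in L_1$ and $\pi^s\ge0$ is *singular*, i.e., carried by sets of arbitrarily small measure. For $\pi\ge0$, put
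$$F^*(\pi)=\sup_{z\in Z}\,[F(z)-\langle\pi,g(z)\rangle]\ \ge v .$$
We call $\pi$ a *generalized multiplier* if $F^*(\pi)=v$, and a *multiplier* if in addition $\pi\in L_1$. Generalized multipliers exist by the Kuhn–Tucker theorem [10, Theorem 8.3.1].

A function $p$ is a *biting limit* of a sequence $p^m\in L_1$ if there are sets $\Delta_1\subseteq\Delta_2\subseteq\dots$ such that $\mu(S\setminus\Delta_m)\to0$ and $\chi_{\Delta_m}p^m\to p$ weakly in $L_1$.

**Lemma 2.1** (biting lemma; see [4] and [5, Remark 2.3]). *Every bounded sequence in $L_1$ has a subsequence possessing a biting limit.*

If $p^m\ge0$ has biting limit $p$, the mass removed is $\limsup\|p^m\|-\|p\|$. It is zero exactly when the sequence is uniformly integrable.

The regularization in [5] is the problem $(\mathbf P^\epsilon)$, $0<\epsilon<1$, obtained by replacing $Z_t$ with $\{(x,y)\in Z_t:y\ge\epsilon\mathring y_t\}$.

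**Theorem 2.2.** *Let $\epsilon_m\to0$, and let $p^m$ be any multiplier of $(\mathbf P^{\epsilon_m})$. Then $\{p^m\}$ is uniformly integrable.*

By a *penalty function* we mean a convex $C^1$ function $\theta$ on an interval $(-\infty,b)$, $0\le b\le\infty$, such that $\theta'(-\infty)=0$, $\theta'(b-)=\infty$, and $\theta'$ is strictly increasing where it is positive. If $b<\infty$, we set $\theta(b)=\theta(b-)$ and $\theta=+\infty$ beyond $b$. Define
$$\gamma=\limsup_{u\to-\infty}|u|\,\theta'(u),\qquad \phi(a)=\sup_u\,[au-\theta(u)]\quad(a\ge0).$$
The conjugate $\phi$ is strictly convex on its domain. It is finite on $(0,\infty)$, where $\phi'$ is the inverse of $\theta'$, and $\phi(0)=\phi(0+)=-\inf\theta$. The penalized problem is as follows.

$(\mathbf P_\epsilon)$ Maximize $F(z)-\epsilon\int\theta(g(z)/\epsilon)$ over $z\in Z$.

To keep its value finite, we use the following condition.

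(B) Either $g(Z)$ is bounded in $L_\infty$, or $\theta$ is bounded below and $b<\infty$.

**Proposition 2.3.** *Assume* (B). *For each $\epsilon>0$, the functional $F^*(p)+\epsilon\int\phi(p)$ has a unique minimizer $p^\epsilon$ among nonnegative $p\in L_1$, and the minimum equals $\sup(\mathbf P_\epsilon)$. If $z$ solves $(\mathbf P_\epsilon)$, then*
$$z\ \text{ maximizes }\ F-\langle p^\epsilon,g\rangle\ \text{ on } Z,\qquad p^\epsilon=\theta'(g(z)/\epsilon). \tag{1}$$
*The norms $\|p^\epsilon\|$ stay bounded as $\epsilon\to0$, and every biting limit of a sequence $p^{\epsilon_m}$, $\epsilon_m\to0$, is a multiplier of* (**P**).

Thus the method of [5] works in bounded models for every penalty function. The main theorem determines when biting is needed.

**Theorem 2.4.** *For a penalty function $\theta$, the following are equivalent.*

(a) *In every bounded model, $\{p^{\epsilon_m}\}$ is uniformly integrable whenever $\epsilon_m\to0$.*

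(b) *In every bounded model, $p^\epsilon$ converges in the $L_1$ norm to a multiplier as $\epsilon\to0$.*

(c) *$0<b<\infty$ and $\gamma=0$.*

*Furthermore, $p^\epsilon$ converges in probability in every bounded model if and only if $b<\infty$ and $\gamma=0$.*

For the standard functions this gives the following table, where "always" means in every bounded model.

| $\theta(u)$ | $b$ | $\gamma$ | always converges in probability | always uniformly integrable |
|---|---|---|---|---|
| $(u^+)^2/2$, $\ \exp u$ | $\infty$ | 0 | no | no |
| $-\log(-u)$ | 0 | 1 | no | no |
| $-1/u$ | 0 | 0 | yes | no |
| $-\log(1-u)$ | 1 | 1 | no | no |
| $u/(1-u)$ | 1 | 0 | yes | yes |

The next theorem measures the loss. The number $\mu\{p=0\}$ appearing in it is the expected number of free goods, summed over the dates.

**Theorem 2.5.** (i) *Let $0<b<\infty$ and $\gamma<\infty$, and assume* (B). *If $\epsilon_m\to0$ and $p$ is a biting limit of $p^{\epsilon_m}$, then*
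$$\limsup_m\|p^{\epsilon_m}\|-\|p\|\le\frac\gamma b\,\mu\{p=0\}.$$

(ii) *Let $\theta$ be any penalty function and let $K>0$. If $0<b<\infty$, suppose that $K<\gamma/b$. Then there is a bounded model with $T=2$, $d=1$ and countable $\Omega$ which has the following properties. The $F_t$ are expectations of linear utilities bounded on $Z_t$. The problem has an optimal program and a unique multiplier $\bar p$, with $\mu\{\bar p=0\}\le1$. For some sequence $\epsilon_n\to0$, we have $\|p^{\epsilon_n}\|\ge\|\bar p\|+K$.*

So the constant $\gamma/b$ is the best possible.

Finally, consider a *general program*. Here $(S,\mu)$ is any finite measure space, $Z$ is a convex set, $F:Z\to R$ is concave and $g:Z\to L_\infty$ is pointwise convex. We assume that $g(\mathring z)\le-\delta<0$ for some $\mathring z\in Z$ and that $v=\sup\{F(z):g(z)\le0\}<\infty$. By Rockafellar's conjugacy formula [14, Theorem 1], for $\pi\ge0$,
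$$I(\pi):=\sup_{u\in L_\infty}\Big[\langle\pi,u\rangle-\int\theta(u)\Big]=\int\phi(\pi^a)+b\|\pi^s\|. \tag{2}$$
Throughout, $0\cdot\infty=0$.

**Theorem 2.6.** *Consider a general program satisfying* (B), *and let $b<\infty$, $\gamma=0$. Then $F^*+\epsilon I$ has a minimizer $\pi^\epsilon\ge0$, and $p^\epsilon=(\pi^\epsilon)^a$ is uniquely determined. As $\epsilon\to0$, $p^\epsilon$ converges in measure to the absolutely continuous part $p^*$ of a generalized multiplier. If $b>0$ and $p^*$ is itself a multiplier, then $\|\pi^\epsilon-p^*\|\to0$, and $p^*$ minimizes $\int\phi(p)$ over all multipliers.*

**Remark 2.7.** The hypothesis on $p^*$ holds whenever the absolutely continuous part of every generalized multiplier is a multiplier. This is what the usual existence proofs establish, and it is true in the Gale model by (5) below. The function $\theta(u)=u/(1-u)$ is bounded below, and $\phi(a)=(\sqrt a-1)^2$. Hence, under the assumptions of [5] alone, its prices converge in norm to the multiplier nearest to $1$ in the Hellinger distance.

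## 3. Proofs of the convergence results

**Proof of Theorem 2.2.** Put $v(\epsilon)=\sup(\mathbf P^\epsilon)$ and $v(0)=v$. This function is finite, concave and nonincreasing on $[0,1)$. Hence $\Lambda(\epsilon)=(v-v(\epsilon))/\epsilon$ is nonnegative and nondecreasing. Any multiplier $p$ of $(\mathbf P^\epsilon)$ satisfies
$$F(z)-\langle p,g(z)\rangle\le v(\epsilon)\quad\text{for all programs $z$ of }(\mathbf P^\epsilon). \tag{3}$$
Taking $z=\mathring z$, we get $\delta\|p\|\le v-F(\mathring z)$.

Fix $\eta\in(0,1)$ and a feasible program $z$ of $(\mathbf P^\eta)$ with $F(z)\ge v(\eta)-\eta^2$. Fix $t<T$ and $\Gamma\in\mathcal F_t$. As in [5], let $z^\Gamma$ be obtained from $z$ by replacing $(x_{j-1},y_j)$ with $\eta(\mathring x_{j-1},\mathring y_j)$ on $\Gamma$ for all $j>t$. By (A.1)–(A.3), $z^\Gamma$ is feasible for $(\mathbf P^\eta)$. On $\Gamma$, its slack at date $t$ is $y_t-\eta\mathring x_t\ge\eta\delta e$.

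Let $\epsilon<\eta$, and let $z'$ be any feasible program of (**P**). The mixture $(1-\epsilon/\eta)z'+(\epsilon/\eta)z^\Gamma$ is feasible for $(\mathbf P^\epsilon)$, with slack at least $\epsilon\delta e$ on $\Gamma$ at date $t$. Substitute it into (3), use concavity, and take the supremum over $z'$. This gives
$$\epsilon\delta\,E\chi_\Gamma|p_t|\le v(\epsilon)-(1-\epsilon/\eta)v-(\epsilon/\eta)F(z^\Gamma).$$
Consequently,
$$\delta\,E\chi_\Gamma|p_t|\le\Lambda(\eta)-\Lambda(0+)+\eta+\eta^{-1}[F(z)-F(z^\Gamma)]. \tag{4}$$
The right-hand side does not depend on $\epsilon$ or $p$. The quantity $\Lambda(\eta)-\Lambda(0+)+\eta$ is small when $\eta$ is small. For fixed $\eta$, the last term tends to zero with $P(\Gamma)$, by (A.4). Since only finitely many $\epsilon_m$ are at least $\eta$, uniform integrability follows. $\square$

**Proof of Proposition 2.3 and Theorems 2.5(i) and 2.6.** Assume (B). We treat simultaneously the Gale model with arbitrary $b$ and a general program with $b<\infty$.

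*1st step.* We recall the standard argument showing that, in the Gale model,
$$F^*(\pi^a)\le F^*(\pi)\qquad(\pi\ge0). \tag{5}$$
Let $\pi^s$ be carried by sets $\Gamma^n\subseteq S$ with $\mu(\Gamma^n)\to0$. Let $\Gamma^n_t\in\mathcal F_t$ be the union of the traces of $\Gamma^n$ on the copies of $\Omega$ with dates at most $t$. Given $z\in Z$, define $z^n\in Z$ by replacing $(x_{t-1},y_t)$ with zero on $\Gamma_{t-1}^n$, for each $t$. Then $g(z^n)\le0$ on $\Gamma^n$, and so $F^*(\pi)\ge F(z^n)-\langle\pi^a,g(z^n)\rangle$. By (A.4) and dominated convergence, the last expression tends to $F(z)-\langle\pi^a,g(z)\rangle$. This proves (5).

*2nd step.* There are $\pi_n\ge0$ with $I(\pi_n)<\infty$ and $F^*(\pi_n)\to v$. To see this, take a generalized multiplier $\hat\pi$. If $\theta$ is bounded below and $b<\infty$, then $\phi(a)\le\phi(0)+ba$, and $\pi_n=\hat\pi$ will do. If $g(Z)$ is bounded, then $F^*$ is Lipschitz. In that case take $\pi_n=\hat\pi+1/n$ when $b<\infty$, and use (5) to take $\pi_n=\min(\hat\pi^a,n)+1/n$ when $b=\infty$.

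For $u\in L_\infty$, put
$$W(u)=\sup_{z\in Z}\Big[F(z)-\epsilon\int\theta\big((g(z)-u)/\epsilon\big)\Big].$$
By the definitions of $F^*$ and $I$,
$$W(u)\le F^*(\pi)+\epsilon I(\pi)+\langle\pi,u\rangle\qquad(\pi\ge0). \tag{6}$$
Thus $W<\infty$. The function $W$ is concave and nondecreasing, and the choice $z=\mathring z$ bounds it below on the ball $\|u\|_\infty\le\delta/2$. Hence it has a supergradient $\pi^\epsilon\ge0$ at zero. Taking $u=g(z)-\epsilon u'$, we find
$$F(z)-\epsilon\int\theta(u')\le W(0)+\langle\pi^\epsilon,g(z)-\epsilon u'\rangle$$
for all $z\in Z$ and $u'\in L_\infty$. This means that $F^*(\pi^\epsilon)+\epsilon I(\pi^\epsilon)\le W(0)$. In view of (6), $\pi^\epsilon$ is a minimizer and the minimum is $W(0)=\sup(\mathbf P_\epsilon)$. Its part $p^\epsilon=(\pi^\epsilon)^a$ is unique by (2) and the strict convexity of $\phi$.

In the Gale model, $p^\epsilon$ is also a minimizer, by (2) and (5), and we take $\pi^\epsilon=p^\epsilon$. If $z$ solves $(\mathbf P_\epsilon)$, there is equality both in $F(z)-\langle p^\epsilon,g(z)\rangle\le F^*(p^\epsilon)$ and, almost everywhere, in Young's inequality $p^\epsilon g(z)/\epsilon\le\theta(g(z)/\epsilon)+\phi(p^\epsilon)$. This is (1). Conversely, if a program $z$ and a function $p\in L_1$ satisfy (1) with $p$ in place of $p^\epsilon$, the same equalities show that $p=p^\epsilon$.

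Next, $F^*(\pi)\ge F(\mathring z)+\delta\|\pi\|$ and $I(\pi)\ge-\|\pi\|-\theta(-1)\mu(S)$. Combining these estimates with
$$F^*(\pi^\epsilon)+\epsilon I(\pi^\epsilon)\le F^*(\pi_n)+\epsilon I(\pi_n),$$
we conclude that $\|\pi^\epsilon\|$ stays bounded and $F^*(\pi^\epsilon)\to v$ as $\epsilon\to0$.

*3rd step.* Let $\epsilon_m\to0$, and write $\pi^m=\pi^{\epsilon_m}$, $p^m=p^{\epsilon_m}$. Passing to a subsequence, suppose that $p^m$ has a biting limit $p$, with sets $\Delta_m$, and that $\|\pi^m\|\to\ell$. We claim that there is a generalized multiplier $\bar\pi$ with
$$\bar\pi^a=p,\qquad\|\bar\pi\|=\ell. \tag{7}$$
Let $\rho$ be a weak\* cluster point of $\rho^m=\pi^m-\chi_{\Delta_m}p^m\ge0$. Then $\bar\pi=p+\rho$ is a weak\* cluster point of $\pi^m$. It has norm $\langle\bar\pi,1\rangle=\ell$, and $F^*(\bar\pi)=v$ because $F^*$ is weak\* lower semicontinuous.

Given $\eta>0$, choose $j$ with $\mu(S\setminus\Delta_j)<\eta$, and sets $N_m$ carrying $(\pi^m)^s$ with $\mu(N_m)<2^{-m}\eta$. The set $(S\setminus\Delta_j)\cup\bigcup_mN_m$ has measure less than $2\eta$. It carries every $\rho^m$ with $m\ge j$, and therefore it carries $\rho$. So $\rho$ is singular, which proves (7).

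In the Gale model, $p$ is a multiplier by (5). Proposition 2.3 is proved.

*4th step.* From now on, $b<\infty$ and $\gamma<\infty$. Put
$$\phi_0(a)=\phi(a)-ba,\qquad\tau(a)=b-\phi'(a),\qquad\psi(a)=a\tau(a),$$
with $\tau(0)=\tau(0+)\in(0,\infty]$ and $\psi(0)=0$. Then $I(\pi)=\int\phi_0(\pi^a)+b\|\pi\|$, and $\tau=-\phi_0'$ decreases strictly to zero. Since $\psi(\theta'(u))=(b-u)\theta'(u)$, we have
$$\limsup_{a\downarrow0}\psi(a)=\gamma,\qquad\lim_{a\to\infty}\psi(a)/a=0.$$
In particular, $\psi$ is bounded on bounded sets, and *$\{\psi(p^m)\}$ is uniformly integrable*.

Define $G(a,c)=c\tau(a)-\psi(a)$ for $a,c\ge0$. We show that every generalized multiplier $\pi$ satisfies
$$\int G(p^\epsilon,\pi^a)+b(\|\pi^\epsilon\|-\|\pi\|)\le0. \tag{8}$$
Put $\pi_\lambda=(1-\lambda)\pi^\epsilon+\lambda\pi$, $0<\lambda\le1/2$. Since $\pi$ minimizes the convex function $F^*$, we have $F^*(\pi_\lambda)\le F^*(\pi^\epsilon)$. Therefore $I(\pi_\lambda)\ge I(\pi^\epsilon)$, that is,
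$$\int Q_\lambda\ge b(\|\pi^\epsilon\|-\|\pi\|),\qquad Q_\lambda=\lambda^{-1}[\phi_0(\pi_\lambda^a)-\phi_0(p^\epsilon)].$$
As $\lambda\downarrow0$, $Q_\lambda$ decreases to $-G(p^\epsilon,\pi^a)$. Moreover, as $\phi_0$ is decreasing and convex,
$$Q_{1/2}\le2[\phi_0(p^\epsilon/2)-\phi_0(p^\epsilon)]\le2\psi(p^\epsilon/2)\in L_1.$$
Monotone convergence yields (8).

*5th step.* Return to the sequence of the 3rd step. Let $\pi$ be any generalized multiplier with $\pi^a=p$. Put $N=\{p=0\}$ and $S_j=\Delta_j\cap\{p\ge1/j\}$. On $S_j$,
$$G(p^m,p)=J_m+\tau(p)(p-p^m),\qquad J_m=[\tau(p^m)-\tau(p)](p-p^m)\ge0.$$
There $\tau(p)$ is bounded and $p^m\to p$ weakly, so the integral of $\tau(p)(p-p^m)$ over $S_j$ tends to zero.

Outside $S_j$, we use $G(p^m,p)\ge-\psi(p^m)$. Since $\int_{N\cap\Delta_j}p^m\to0$ for each $j$, we have $p^m\to0$ in measure on $N$. By the uniform integrability of $\psi(p^m)$,
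$$\limsup_m\int_N\psi(p^m)\le\gamma\mu(N).$$
For the same reason, the integral of $\psi(p^m)$ over $S\setminus(N\cup S_j)$ tends to zero as $j\to\infty$, uniformly in $m$. The sets $S_j$ increase. Letting $m\to\infty$ and then $j\to\infty$ in (8), we obtain, for each $i$,
$$\limsup_m\int_{S_i}J_m+b(\ell-\|\pi\|)\le\gamma\mu(N). \tag{9}$$
In the Gale model we may take $\pi=p$. Choosing the subsequence so that $\ell$ is the upper limit of the norms, we get Theorem 2.5(i).

*6th step.* Let $\gamma=0$. By (9) with $\pi=\bar\pi$, we have $J_m\to0$ in $L_1(S_i)$. Since $\tau$ is strictly decreasing, $p^m\to p$ in measure on each $S_i$, and hence on $S$. The function $\psi$ is now continuous on $[0,\infty)$, so $\int\psi(p^m)\to\int\psi(p)$. Applying Fatou's lemma to $\pi^a\tau(p^m)$ in (8), we find that
$$\int G(p,\pi^a)+b(\|\bar\pi\|-\|\pi\|)\le0 \tag{10}$$
for every generalized multiplier $\pi$.

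Let $p'$ and $\bar\pi'$ come from another sequence $\epsilon_m'\to0$. Write (10) with $\pi=\bar\pi'$, interchange the two sequences, and add. The norms cancel, leaving $\int[G(p,p')+G(p',p)]\le0$. But
$$G(a,c)+G(c,a)=[\tau(a)-\tau(c)](c-a)>0\qquad(a\ne c).$$
Hence $p=p'$. Every sequence $\epsilon_m\to0$ thus has a subsequence along which $p^{\epsilon_m}$ tends in measure to one and the same function $p^*$. So $p^\epsilon\to p^*$ in measure.

Suppose that $b>0$ and $p^*$ is a multiplier. Taking $\pi=p^*$ in (10), we get
$$\lim\,(\|p^m\|+\|(\pi^m)^s\|)=\ell\le\|p^*\|\le\liminf\|p^m\|.$$
Thus $\|(\pi^m)^s\|\to0$, and $\|p^m-p^*\|\to0$ by Scheffé's lemma. The subsequence argument gives $\|\pi^\epsilon-p^*\|\to0$. Finally, let $q$ be a multiplier with $\int\phi(q)<\infty$. By convexity, $G(p^*,q)\ge\phi_0(p^*)-\phi_0(q)$, and (10) yields $\int\phi(p^*)\le\int\phi(q)$. Theorem 2.6 is proved. $\square$

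## 4. Construction of the counterexamples

**Proof of Theorem 2.5(ii).** The model has an expensive activity which insures against shortages in rare states. The true optimum does not use it. The penalty shifts production slightly, which creates a shortage in a rare state, and the prices rise until the insurance breaks even.

*1st step: parameters.* Fix $\kappa\in(0,1/3)$. If $0<b<\infty$, take $\kappa$ so small that
$$\gamma':=\frac{Kb}{(1-\kappa)(1-3\kappa)}<\gamma .$$
Put $H=K+\kappa$ if $b=\infty$, and $H=K$ otherwise. For $n\ge1$, let $\alpha_n=\kappa2^{-n}$ and $w_n=\phi'(H/\alpha_n)<b$. Starting with $a_0=\sigma_1=1$, we choose inductively
$$0<a_n<\min(a_{n-1},\alpha_n),\qquad0<\epsilon_n<1/n,\qquad\sigma_{n+1}=\kappa a_n\sigma_n/2,$$
as follows.

- *Case 1: $b=0$.* Take any $\epsilon_n$, and then $a_n\le|w_n|\epsilon_n$.
- *Case 2: $0<b<\infty$.* Take a large $u_n>0$ with $u_n\theta'(-u_n)\ge\gamma'$. Put $\epsilon_n=\sigma_n/u_n$ and $a_n=b/((1-\kappa)u_n)$.
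- *Case 3: $b=\infty$.* Take a large $u_n>0$. Put $f_n=1/(2\theta'(u_n))\le1$, $\epsilon_n=2f_n/u_n$ and $a_n=\alpha_nf_n/(2H)$.

In Cases 2 and 3, we have
$$(1-\kappa)a_n\sigma_n\ge w_n\epsilon_n. \tag{11}$$
Indeed, $(1-\kappa)a_n\sigma_n/\epsilon_n$ equals $b$ in Case 2. In Case 3 it equals $(1-\kappa)\alpha_n\sigma_nu_n/(4H)$, which exceeds $w_n$ for large $u_n$.

*2nd step: the model.* The states are $B,A_1,A_2,\dots$ and, in Case 3 only, $C_1,C_2,\dots$. Put $P(A_n)=\alpha_n$ and $P(C_n)=\alpha_nf_n$, and give the remaining probability to $B$. Then $P(B)\ge1-2\kappa$. Let $c=\sum P(C_n)$; sums over the $C_n$ are empty in Cases 1 and 2. The σ-algebra $\mathcal F_0$ is trivial, $\mathcal F_1=\mathcal F_2$ contains all sets, and $y_0=1$.

There are three activities, with levels $r,s,h\in[0,1]$ subject to $r+s\le1$. Their output $y$, a demand $D$ and a marginal utility $M$ are given in the table.

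| state | $y$ | $D$ | $M$ |
|---|---|---|---|
| $B$ | $s+h$ | $0$ | $0$ |
| $A_n$ | $a_nr+h$ | $a_n(1-\kappa\sigma_n)$ | $H/\alpha_n$ |
| $C_n$ | $f_nr+h$ | $2f_n$ | $1/f_n$ |

Let $Z_1$ consist of the pairs $(x_0,y)$ with $0\le x_0\le2$ and $y$ as in the table. Let $Z_2=\{(x,0):0\le x\le D\}$, and define
$$F_1=x_0+r+(1+c)s-Hh,\qquad F_2=EMx.$$
The levels $r,s,h$ are linear functions of $y(B),y(A_1),y(A_2)$, and $MD$ is bounded. So both functionals have the required form. Conditions (A.1), (A.2) and (A.4) are immediate. For (A.3), take $h=1$ and $x_0=x=0$.

At prices $(p_0,p)$, the Lagrangian is
$$p_0+(1-p_0)x_0+E(M-p)x+(Ep-H)h+Rr+R's,$$
where
$$R=1+\sum_k\alpha_ka_kp(A_k)+\sum_kP(C_k)f_kp(C_k),\qquad R'=1+c+P(B)p(B).$$

Let $\bar p_0=1$. Let $\bar p_1=M$ on the states $C_k$, and $\bar p_1=0$ elsewhere. Then $E\bar p_1=H-K$ and $R=R'$. Consider the feasible program $\bar z$ with $x_0=r=1$, $s=h=0$, $x(C_k)=f_k$, and $x=D$ on the other states. It maximizes the Lagrangian at $\bar p$, and $\langle\bar p,g(\bar z)\rangle=0$. Hence $\bar z$ is optimal and $\bar p$ is a multiplier.

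Any multiplier $(p_0,p)$ must have these two properties relative to $\bar z$. The slack at $A_k$ forces $p(A_k)=0$. The inequalities $0<x_0<2$ and $0<x(C_k)<D(C_k)$ force $p_0=1$ and $p(C_k)=M(C_k)$. Then $r=1$ requires $R'\le R$, which gives $p(B)=0$. So $\bar p$ is unique, and $\mu\{\bar p=0\}\le1$.

*3rd step: the penalized prices.* The set $Z$ is compact under pointwise convergence, and the penalized objective is upper semicontinuous by Fatou's lemma. So $(\mathbf P_{\epsilon_n})$ has a solution, which satisfies (1) with prices $(p_0,p)=p^{\epsilon_n}$.

If $p_0<1$, then $x_0=2$ and $1/\epsilon_n<\phi'(1)$. Hence $p_0\ge1$ for all large $n$, and we discard the other indices. It remains to show that $Ep\ge H$, since then $\|p^{\epsilon_n}\|\ge1+H=\|\bar p\|+K$.

Suppose that $Ep<H$. Then $h=0$, and $r+s=1$ because $R,R'>0$. Also, $p(A_n)<H/\alpha_n=M(A_n)$, so $x(A_n)=D(A_n)$. By (1) and the definition of $w_n$,
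$$a_n(s-\kappa\sigma_n)=(x-y)(A_n)<w_n\epsilon_n. \tag{12}$$
In Case 1 this is impossible, as the left-hand side is at least $-a_n\ge w_n\epsilon_n$.

In Cases 2 and 3, (11) and (12) give $s<\sigma_n\le1$. Thus $r>0$, and so $R'\le R$. For $k<n$,
$$(x-y)(A_k)\le a_k(s-\kappa\sigma_k)\le s-2\sigma_{k+1}\le-s=(x-y)(B).$$
By (1), $p(A_k)\le p(B)$ for these $k$. Consequently,
$$\sum_k\alpha_ka_kp(A_k)\le\kappa p(B)+a_nEp,$$
and the inequality $R'\le R$ implies
$$(1-3\kappa)p(B)+\sum_kP(C_k)[1-f_kp(C_k)]<Ha_n. \tag{13}$$

In Case 2, $p(B)=\theta'(-s/\epsilon_n)\ge\theta'(-u_n)\ge\gamma'/u_n$. Hence $(1-3\kappa)p(B)\ge Ha_n$, contrary to (13).

In Case 3, every term of the sum in (13) is nonnegative. Indeed, $p(C_k)>1/f_k$ would force $x(C_k)=0$, and then $p(C_k)\le\theta'(0)<1/f_k$. Furthermore, $p(C_n)\le\theta'(2f_n/\epsilon_n)=1/(2f_n)$. So the $n$th term is at least $P(C_n)/2=Ha_n$, again contrary to (13). $\square$

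**Proof of Theorem 2.4.** Theorem 2.6 and (5) show that (c) implies (b), and clearly (b) implies (a). If (c) fails, Theorem 2.5(ii) applies with some $K>0$. The sequence it provides is not uniformly integrable. Otherwise a subsequence would converge weakly, its limit would be $\bar p$ by Proposition 2.3, and its norms would tend to $\|\bar p\|$. Thus (a) implies (c).

If $b<\infty$ and $\gamma=0$, convergence in probability follows from Theorem 2.6. It remains to disprove it when $\gamma>0$ or $b=\infty$.

Take $T=1$, $d=2$ and $\mathcal F_0=\mathcal F_1=\mathcal F$. We first construct $c>0$ and $u_n=(u_n^1,u_n^2)\in L_\infty$, with $\operatorname{ess\,sup}u_n<b$, such that the functions $q_n=\theta'(u_n)$ have a common integrable majorant and
$$\langle q_k-q_n,u_n\rangle\ge c\qquad(k>n). \tag{14}$$

If $\gamma>0$, fix $c\in(0,\gamma/4)$. Choose constants $u_n^1\to-\infty$ with $|u^1_n|\theta'(u^1_n)\ge4c$ and $\theta'(u^1_{n+1})\le\theta'(u_n^1)/2$. The first coordinate then contributes at least $2c$ to (14).

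If $\gamma=0$ and $b=\infty$, let $c=1/2$. Choose $l_n\ge2^n$ with $\theta'(l_n)\ge1$, and a probability space with disjoint events $\Gamma_n$ of probability $2^{-n}/\theta'(l_n)$. Put $u_n^1=\phi'(2\theta'(l_j))$ on $\Gamma_j$ for $j<n$, $u_n^1=l_n$ on $\Gamma_n$, and $u_n^1=0$ elsewhere. The functions $q_n^1$ are dominated by the integrable function $\theta'(0)+2\sum_j\theta'(l_j)\chi_{\Gamma_j}$. The first coordinate contributes $2^{-n}l_n\ge2c$ to (14).

In both cases, let $u_n^2$ alternate between two constants $w,w'<b$ such that
$$0<|\theta'(w)-\theta'(w')|,\qquad\max(|w|,|w'|)\,|\theta'(w)-\theta'(w')|\le c.$$
Then (14) holds, and $q_n$ does not converge in probability.

Now choose $\epsilon_n\downarrow0$ so fast that $\epsilon_n\|u_n\|_\infty\le1$ and
$$\epsilon_n\big(c+\langle q_n-q_k,u_n\rangle\big)\le c\epsilon_k\qquad(k<n). \tag{15}$$
Put $y_0=e$, $Z_1=\{(x,0):0\le x\le2e\}$ and
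$$F(x)=\inf_k\,[c\epsilon_k+\langle q_k,x-e\rangle].$$
This is a bounded model, and the integrable majorant ensures (A.4). By (14) and (15), at $x^n=e+\epsilon_nu_n$ the infimum is attained for $k=n$. Hence $x^n$ maximizes $F-\langle q_n,g\rangle$, and $q_n=\theta'(g(x^n)/\epsilon_n)$. By the converse of (1), noted in the 2nd step of Section 3, $p^{\epsilon_n}=q_n$. So $p^\epsilon$ does not converge in probability. $\square$

**Remark 4.1.** Our results concern penalty terms with fixed weights and $\epsilon\to0$. They do not cover methods which update the weights from one iteration to the next, such as the modified barrier method of [13]. We do not know whether the prices generated by those methods can concentrate in the Gale model.

## References

[1] F. Alvarez, M. Carrasco, T. Champion: Dual convergence for penalty algorithms in convex programming, J. Optim. Theory Appl. 153 (2012) 388–407.

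[2] A. Auslender, R. Cominetti, M. Haddou: Asymptotic analysis for penalty and barrier methods in convex and linear programming, Math. Oper. Res. 22 (1997) 43–62.

[3] J. M. Borwein, A. S. Lewis: Strong rotundity and optimization, SIAM J. Optim. 4 (1994) 146–158.

[4] J. K. Brooks, R. V. Chacon: Continuity and compactness of measures, Adv. Math. 37 (1980) 16–26.

[5] I. V. Evstigneev, S. D. Flåm: Convex stochastic duality and the "biting lemma", J. Convex Analysis 9 (2002) 237–244.

[6] I. V. Evstigneev, M. I. Taksar: Convex stochastic optimization for random fields on graphs: a method of constructing Lagrange multipliers, Math. Methods Oper. Res. 54 (2001) 217–237.

[7] I. V. Evstigneev, M. J. Vanaei, M. V. Zhitlukhin: Team problems and stochastic programming, arXiv:2509.17222.

[8] C. Geiersbach, M. Hintermüller: Optimality conditions and Moreau–Yosida regularization for almost sure state constraints, arXiv:2108.01391.

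[9] J. Ch. Gilbert, C. C. Gonzaga, E. Karas: Examples of ill-behaved central paths in convex optimization, Math. Programming 103 (2005) 63–94.

[10] D. G. Luenberger: Optimization by Vector Space Methods, Wiley, New York (1969).

[11] P. Malisani: Interior point methods in optimal control, arXiv:2309.01425.

[12] T. Pennanen, A.-P. Perkkiö: Dual solutions in convex stochastic optimization, arXiv:2205.15825.

[13] R. Polyak: Modified barrier functions (theory and methods), Math. Programming 54 (1992) 177–222.

[14] R. T. Rockafellar: Integrals which are convex functionals, II, Pacific J. Math. 39 (1971) 439–469.

[15] R. T. Rockafellar, R. J.-B. Wets: Stochastic convex programming: relatively complete recourse and induced feasibility, SIAM J. Control Optim. 14 (1976) 574–589.

[16] A. Visintin: Strong convergence results related to strict convexity, Comm. Partial Differential Equations 9 (1984) 439–466.

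[17] K. Yosida, E. Hewitt: Finitely additive measures, Trans. Amer. Math. Soc. 72 (1952) 46–66.
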